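# An Accelerated Spectral PRP Projection Method for Large-Scale Monotone Equations with Optimal Dependence on Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Wan proved that their spectral PRP projection method satisfies $\liminf\|F(x_k)\|=0$ for solvable, monotone, Lipschitz continuous equations. We add an accelerated search to their method and determine the optimal cost in terms of the asymmetry of $F$. The new method uses only values of $F$, stores a fixed number of vectors, and needs no constant of the problem. Its iterates converge to a solution of every solvable, continuous, monotone equation. If $F$ is also $L$-Lipschitz, a residual at most $\varepsilon$ is reached after
$$O\big(1+\sqrt{LR/\varepsilon}+\sqrt{LK}\,R/\varepsilon\big)$$
evaluations, plus a logarithmic term for estimating $L$ from an initial guess $L_0\le L$. Here $R$ is the initial distance to the solution set, and $K\le L$ is an asymmetry constant that does not exceed the supremum norm of the skew part of the Jacobian. This improves the best general bound $O(LR/\varepsilon)$ when $K\ll L$. We prove a matching lower bound for deterministic methods in sufficiently high dimension.

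## 1. Introduction

Monotone equations arise from convex minimization, saddle point problems and discretized differential equations. In large models, values of the function are often the only affordable information. We study the system
$$F(x)=0, \tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and satisfies $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. The norm is Euclidean, $X^*$ is the solution set, and $R=\operatorname{dist}(x_0,X^*)$.

Many derivative-free methods for (1) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. Guo and Wan [1] used a spectral PRP direction. Their main result [1, Theorem 11] is $\liminf\|F(x_k)\|=0$ for Lipschitz continuous $F$ with $X^*\ne\emptyset$. Related methods are now known to converge without Lipschitz continuity [3], and to need $O(\varepsilon^{-2})$ evaluations with it [4].

Faster methods use anchoring [5–7]. They achieve the bound $O(LR/\varepsilon)$, which is optimal over all monotone $L$-Lipschitz maps [6]. Recently, Sun, Zhang and Zhao [8] combined this bound with convergence for merely continuous maps. For gradient maps, on the other hand, $O(\sqrt{LR/\varepsilon})$ evaluations suffice [9].

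Results between these two cases use additional structure. Chen, Lan and Ouyang [10] treat the sum of an $L$-Lipschitz gradient and a $K$-Lipschitz monotone map, each evaluated separately. They obtain the order $\sqrt{L/\varepsilon}+K/\varepsilon$ for a gap function. Azizian et al. [11] relate linear and local rates to the shape of the spectrum. The closest upper bound known to us is that of Wang and Li [12] for convex–concave saddle point problems with coupling constant $K$. It has the order $\sqrt{L/\varepsilon}+\sqrt{LK}/\varepsilon$ up to logarithmic factors, and their method uses the two blocks of variables and the constants of the problem.

This leaves three questions.

(1) Can a method that sees only values of $F$ profit from near symmetry, without a splitting or a block structure?

(2) Can it do so without knowing any constant, while keeping global convergence for continuous $F$?

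(3) What is the best possible dependence on the asymmetry?

Theorem 12 answers the first two questions. Under the hypotheses of [1], it gives convergence of the whole sequence and the complexity stated in the abstract, with no logarithmic factor. When $K$ is comparable to $L$, this has the known order $LR/\varepsilon$. In general it is smaller by a factor of order $\min\{\sqrt{L/K},\sqrt{LR/\varepsilon}\}$. Theorem 14 shows that the bound is optimal for deterministic methods in high dimension. In particular, $\sqrt{LK}$ cannot be replaced by $K$ when only $F$ is evaluated. To our knowledge, both the upper bound for general monotone maps and the matching lower bound are new. The rates concern the modified method, not the original algorithm of [1].

Section 2 develops the algorithm, and Section 3 establishes its convergence and complexity. Section 4 contains the lower bounds. An application is given in Section 5, and Section 6 concludes.

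## 2. Development of New Algorithm

### 2.1. Projection Method and PRP Direction

If $F(z)\ne0$ and $\langle F(z),x-z\rangle\ge0$, put
$$\Pi(x,z)=x-\frac{\langle F(z),x-z\rangle}{\|F(z)\|^2}F(z).$$
This is the projection of $x$ onto the halfspace $\{y:\langle F(z),y-z\rangle\le0\}$, which contains $X^*$. Hence, as in [2],
$$\|\Pi(x,z)-x^*\|^2\le\|x-x^*\|^2-\|\Pi(x,z)-x\|^2\qquad(x^*\in X^*). \tag{2}$$

Write $F_k=F(x_k)$. The direction of [1] can be written as $d_0=-F_0$ and
$$d_k=-F_k+\frac{\langle F_k,F_k-F_{k-1}\rangle}{\|F_{k-1}\|^2}\Big(I-\frac{F_kF_k^T}{\|F_k\|^2}\Big)d_{k-1}. \tag{3}$$
It satisfies $\langle F_k,d_k\rangle=-\|F_k\|^2$. The line search condition of [1] is
$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\alpha\min\{1,\|F(x_k+\alpha d_k)\|\}\,\|d_k\|^2. \tag{4}$$

### 2.2. A Measure of Asymmetry

Since $F$ need not have a potential, we work with line integrals. Define
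$$\begin{aligned}
W_F(x,y)&=\int_0^1\langle F(x+t(y-x)),y-x\rangle\,dt,\\
D_F(x,y)&=\langle F(y),y-x\rangle-W_F(x,y),\\
\Gamma_F(x,y,z)&=W_F(x,y)+W_F(y,z)+W_F(z,x).
\end{aligned}$$
Monotonicity gives $D_F\ge0$. The quantity $\Gamma_F$ is the circulation of $F$ around a triangle, and it vanishes for gradients.

**Definition 1.** A continuous monotone map $F$ has *asymmetry at most $K$* if, for all $x,y,z$,
$$|\Gamma_F(x,y,z)|\le\Big(K\|y-x\|+\sqrt{KD_F(x,y)}\Big)\|z-y\|. \tag{5}$$

**Proposition 2.** *A continuous monotone map $F$ satisfies (5) in each of the following cases.*

*(i) $F$ is Lipschitz continuous and $\|F'(x)-F'(x)^T\|\le2K$ almost everywhere. In particular, $K=L$ is admissible for every $L$-Lipschitz $F$.*

*(ii) $F(x)=\nabla\varphi(x)+Mx$, where $\varphi$ is convex and $C^1$, the matrix $M$ is monotone, and $S=(M-M^T)/2$ satisfies $\|Su\|^2\le\frac K2\langle Mu,u\rangle$ for all $u$.*

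*Proof.* For smooth $F$, Green's formula gives
$$\Gamma_F(x,y,z)=\iint_{0\le t\le s\le1}(z-y)^T(F'-F'^T)(y-x)\,ds\,dt,$$
where $F'$ is evaluated at $x+s(y-x)+t(z-y)$. The domain has area $1/2$, so (i) follows for smooth maps. The general case follows by mollification, which preserves the bound on $F'-F'^T$.

In case (ii), $\Gamma_F(x,y,z)=(z-y)^TS(y-x)$ and $D_F(x,y)\ge\frac12\langle M(y-x),y-x\rangle$. Thus $|\Gamma_F|\le\sqrt{KD_F(x,y)}\,\|z-y\|$. □

*Remark 3.* Problems 14, 15, 17 and 20 of [1] have symmetric Jacobians, so $K=0$ for them. For a smooth saddle point problem, (i) holds with $K$ equal to the supremum norm of the mixed second derivative. In case (ii), $K$ can be far smaller than $\|S\|$; see Section 5.

### 2.3. Accelerated Solution of Regularized Equations

Let $\ell>0$ be an estimate of $L$. To *test* a pair $(x,y)$ means to check that
$$\|F(x)-F(y)\|\le\ell\|x-y\|. \tag{6}$$
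Let $H(y)=F(y)+\mu y-c$, where $0<\mu<4\ell$ and $c\in\mathbb R^n$. Put
$$a_i=\frac{i}{12\ell},\qquad A_i=\frac{i(i+1)}{24\ell},\qquad m=\big\lceil140\sqrt{\ell/\mu}\,\big\rceil.$$
Starting from $p_0=v_0$, compute for $i=1,\dots,m$
$$y_i=\frac{A_{i-1}p_{i-1}+a_iv_{i-1}}{A_i},\qquad v_i=v_{i-1}-a_iH(y_i),\qquad p_i=\frac{A_{i-1}p_{i-1}+a_iv_i}{A_i}. \tag{7}$$
This is Nesterov's recursion [13] in the form used by Tseng [14], applied here to a map that need not be a gradient. We combine it with the accumulative regularization of Allen-Zhu [15] and of Lan, Ouyang and Zhang [9].

**Procedure A** (input $w,p\in\mathbb R^n$ and $\lambda,\ell>0$).

*Step 1.* Set $j=0$, $p^0=p$, $\mu_0=1/\lambda$ and $H_0(y)=F(y)+\mu_0(y-w)$.

*Step 2.* While $\mu_j<4\ell$, run (7) with $H=H_j$, $\mu=\mu_j$ and $p_0=p^j$, testing each pair $(y_i,p_i)$. After each run, set
$$p^{j+1}=p_m,\qquad \mu_{j+1}=4\mu_j,\qquad H_{j+1}(y)=H_j(y)+3\mu_j(y-p^{j+1}),$$
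and increase $j$ by one.

*Step 3.* Let $J$ be the final value of $j$. Set $z^+=p^J-H_J(p^J)/\mu_J$, test $(p^J,z^+)$, and return $z^+$.

The procedure is *interrupted* as soon as a test fails. A returned point is *accepted* if
$$\|e\|\le\tfrac12\|z^+-p\|,\qquad\text{where } e=z^++\lambda F(z^+)-w, \tag{8}$$
and is *rejected* otherwise.

### 2.4. Anchored Search for a Trial Point

The next procedure uses the anchoring weights of [7, 8], with Procedure A in place of the extragradient step. Anchored inexact proximal steps also appear in [5, 16].

**Procedure B** (input $u\in\mathbb R^n$ and $\ell>0$).

Set $z=u$, $g=0$, $\Lambda=0$ and $\bar\lambda=\infty$. Repeat the following steps.

*Step 1.* Compute
$$\lambda=\min\Big\{\bar\lambda,\max\Big\{\Lambda,\frac1{4\ell}\Big\}\Big\},\quad \tau=\frac\lambda{\Lambda+\lambda},\quad w=\tau u+(1-\tau)z,\quad p=w-(1-\tau)\lambda g.$$

*Step 2.* Call Procedure A with $(w,p,\lambda,\ell)$.

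- If it is interrupted, set $\ell\leftarrow2\ell$.
- If $z^+$ is rejected, set $\bar\lambda\leftarrow\lambda/2$.
- If $z^+$ is accepted, set $z\leftarrow z^+$, $g\leftarrow F(z^+)$ and $\Lambda\leftarrow\Lambda+\lambda$.

### 2.5. The New Projection-Based Algorithm

**Algorithm 1** (input $x_0$, $\rho\in(0,1)$ and $s,\sigma,L_0>0$).

For $k=0,1,\dots$ perform the following steps. Stop if an evaluation of $F$ returns zero.

*Step 1 (Direction).* Compute $d_k$ by (3).

*Step 2 (Line search).* Try $\alpha=s,s\rho,\dots,s\rho^k$ in turn. If $\alpha_k$ is the first value satisfying (4), set $u_k=\Pi(x_k,x_k+\alpha_kd_k)$. If there is none, set $u_k=x_k$.

*Step 3 (Accelerated search).* Run Procedure B with input $(u_k,L_0)$ for $2^k$ evaluations of $F$. Let $z_k$ be the value of $z$ at that moment.

*Step 4 (Projection).* Set $x_{k+1}=\Pi(u_k,z_k)$, or $x_{k+1}=u_k$ if $z_k=u_k$.

*Remark 4.* Steps 1 and 2 are the iteration of [1], with a cap on the number of trials. Each $H_j$ is described by one scalar and one vector, so the algorithm stores a fixed number of vectors. Iteration $k$ uses at most $k+2+2^k\le3\cdot2^k$ evaluations. Hence iterations $0,\dots,k$ use fewer than $6\cdot2^k$ in total.

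## 3. Convergence

We use the following assumptions.

*Assumption 5.* $F$ is continuous and monotone on $\mathbb R^n$.

*Assumption 6.* $X^*$ is nonempty.

*Assumption 7.* $F$ is $L$-Lipschitz and has asymmetry at most $K$.

By Proposition 2, these hold with some $K\le L$ whenever the hypotheses of [1] hold. We write $\bar L=\max\{L_0,2L\}$, and $C$ denotes an absolute constant. We also use the classical fact that a continuous, strongly monotone map on $\mathbb R^n$ has exactly one zero.

The first lemma shows that acceleration does not require a potential.

**Lemma 8.** *Suppose that Assumption 5 and (5) hold, and let $\zeta$ be the zero of the map $H$ in (7). If $K\le2^{-15}\mu$ and all pairs $(y_i,p_i)$ satisfy (6), then*
$$\|p_m-\zeta\|\le\tfrac1{20}\|p_0-\zeta\|.$$

*Proof.* Since $\sqrt{\ell/\mu}>1/2$, we have $m\le142\sqrt{\ell/\mu}$ and $m+1\le144\sqrt{\ell/\mu}$. Therefore
$$800\le\mu A_m\le852,\qquad KA_m\le1/32. \tag{9}$$
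Note that $\Gamma_H=\Gamma_F$ and $D_H(x,y)=D_F(x,y)+\frac\mu2\|y-x\|^2$.

Put $f(y)=W_H(\zeta,y)$. Strong monotonicity gives $f(y)\ge\frac\mu2\|y-\zeta\|^2$. Define
$$r=\max_{0\le i\le m}\|v_i-\zeta\|,\qquad D_i=D_F(\zeta,y_i),\qquad G_i=Kr+\sqrt{KD_i}.$$
Each $y_i$ is a convex combination of $v_0,\dots,v_{i-1}$, so $\|y_i-\zeta\|\le r$. Applying (5) to the triangle $(\zeta,y_i,y)$ gives
$$|f(y)-f(y_i)-W_H(y_i,y)|\le G_i\|y-y_i\|\qquad\text{for all }y. \tag{10}$$

By (6) and $\mu<4\ell$,
$$W_H(y_i,p_i)\le\langle H(p_i),p_i-y_i\rangle-\tfrac\mu2\|p_i-y_i\|^2\le\langle H(y_i),p_i-y_i\rangle+3\ell\|p_i-y_i\|^2.$$
Also $-W_H(y_i,p_{i-1})=W_H(p_{i-1},y_i)\le\langle H(y_i),y_i-p_{i-1}\rangle$. With (10) and the definition of $D_H$, we obtain
$$\begin{aligned}
f(p_i)-f(y_i)&\le\langle H(y_i),p_i-y_i\rangle+3\ell\|p_i-y_i\|^2+G_i\|p_i-y_i\|,\\
f(y_i)-f(p_{i-1})&\le\langle H(y_i),y_i-p_{i-1}\rangle+G_i\|y_i-p_{i-1}\|,\\
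f(y_i)&\le\langle H(y_i),y_i-\zeta\rangle-D_i.
\end{aligned}$$
Multiply these inequalities by $A_i$, $A_{i-1}$ and $a_i$, respectively, and add them. From (7),
$$A_i(p_i-y_i)=a_i(v_i-v_{i-1}),\qquad A_{i-1}(y_i-p_{i-1})=a_i(v_{i-1}-y_i).$$
Moreover, $3\ell a_i^2/A_i\le1/2$, and both $\|v_i-v_{i-1}\|$ and $\|v_{i-1}-y_i\|$ are at most $2r$. Hence
$$A_if(p_i)-A_{i-1}f(p_{i-1})\le a_i\langle H(y_i),v_i-\zeta\rangle+\tfrac12\|v_i-v_{i-1}\|^2+a_i(4rG_i-D_i).$$
Since $a_iH(y_i)=v_{i-1}-v_i$, the first two terms on the right add up to $\frac12\|v_{i-1}-\zeta\|^2-\frac12\|v_i-\zeta\|^2$. Furthermore,
$$4rG_i-D_i=4Kr^2+4r\sqrt{KD_i}-D_i\le8Kr^2.$$
Summation and (9) give, for $0\le i\le m$,
$$A_if(p_i)+\tfrac12\|v_i-\zeta\|^2\le\tfrac12\|p_0-\zeta\|^2+\tfrac14r^2.$$
Choosing an index at which $r$ is attained yields $r^2\le2\|p_0-\zeta\|^2$. Choosing $i=m$ then yields $\frac12\mu A_m\|p_m-\zeta\|^2\le\|p_0-\zeta\|^2$. The claim follows from (9). □

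**Lemma 9.** *Suppose that Assumption 5 and (5) hold. A call of Procedure A uses at most $2$ evaluations if $\lambda\le1/(4\ell)$, and at most $572\sqrt{\ell\lambda}$ otherwise. If it is not interrupted, and either $\lambda\le1/(4\ell)$ or $\lambda K\le2^{-15}$, then $z^+$ is accepted.*

*Proof.* Run $j$ of (7) uses at most $2m\le284\cdot2^{-j}\sqrt{\ell\lambda}$ evaluations, and Step 3 uses two. This gives the count.

Suppose that all tests are passed. By Step 3, $H_J(z^+)=F(z^+)-F(p^J)$, so
$$\|H_J(z^+)\|\le\tfrac14\mu_J\|z^+-p^J\|. \tag{11}$$
Note that $e=\lambda H_0(z^+)$. If $\lambda\le1/(4\ell)$, then $J=0$ and (11) implies (8).

Now let $J\ge1$ and $\lambda K\le2^{-15}$. Let $\zeta_j$ be the zero of $H_j$, and put $\Delta=\|p-\zeta_0\|$. Since $H_j(\zeta_{j+1})=3\mu_j(p^{j+1}-\zeta_{j+1})$, monotonicity of $H_j$ gives
$$\langle p^{j+1}-\zeta_{j+1},\zeta_{j+1}-\zeta_j\rangle\ge0.$$
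Together with Lemma 8, this shows that
$$\|p^{j+1}-\zeta_{j+1}\|\le\|p^{j+1}-\zeta_j\|\le\tfrac1{20}\|p^j-\zeta_j\|.$$
Thus $\|p^j-\zeta_j\|\le20^{-j}\Delta$ and $\|p^{j+1}-p^j\|\le\frac{21}{20}20^{-j}\Delta$.

By (11) and strong monotonicity, $\|z^+-\zeta_J\|\le\frac14\|z^+-p^J\|$. Therefore $\|z^+-p^J\|\le\frac43\,20^{-J}\Delta$. Summing a geometric series, we get $\|z^+-p^j\|\le\frac{80}{57}20^{-j}\Delta$ for $j\le J$. Since
$$H_0(z^+)=H_J(z^+)-\sum_{j=1}^J3\mu_{j-1}(z^+-p^j),$$
it follows that
$$\|e\|\le\Big(\frac{5^{-J}}3+\frac34\cdot\frac{80}{57}\sum_{j\ge1}5^{-j}\Big)\Delta\le\Big(\frac1{15}+\frac5{19}\Big)\Delta\le\frac\Delta3.$$
Strong monotonicity of $H_0$ gives $\|z^+-\zeta_0\|\le\|e\|$. Hence $\Delta\le\|p-z^+\|+\|e\|$, and (8) follows. □

The next lemma adapts the potential argument of [8, Proposition 2] to the test (8).

**Lemma 10.** *Under Assumptions 5 and 6, every accepted point $z$ of Procedure B and the corresponding $\Lambda$ satisfy, for all $x^*\in X^*$,*
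$$\langle F(z),u-z\rangle\ge\frac\Lambda2\|F(z)\|^2,\qquad\|F(z)\|\le\frac{2\|u-x^*\|}\Lambda,\qquad\|z-x^*\|\le2\|u-x^*\|. \tag{12}$$

*Proof.* Put $Q=\Lambda\langle g,u-z\rangle-\frac12\Lambda^2\|g\|^2$, which is initially zero. Consider an accepted step, and mark the new values by $+$. Let
$$b=w-z^+=\lambda g^+-e,\qquad h=\Lambda^+g^+-\Lambda g.$$
Since $z^+-z=\tau(u-z)-b$, monotonicity gives
$$\Lambda\langle g^+-g,u-z\rangle\ge(\Lambda/\tau)\langle g^+-g,b\rangle.$$
This is trivially true when $\Lambda=0$. Using $\Lambda^+(u-w)=\Lambda(u-z)$ and $\Lambda^+=\lambda/\tau$, we obtain
$$\begin{aligned}
\Lambda^+\langle g^+,u-z^+\rangle-\Lambda\langle g,u-z\rangle&=\Lambda\langle g^+-g,u-z\rangle+\Lambda^+\langle g^+,b\rangle\\
&\ge\langle h,b\rangle/\tau=\langle h,\Lambda^+g^+\rangle-\langle h,e\rangle/\tau.
\end{aligned}$$
Also $\frac12\|\Lambda^+g^+\|^2-\frac12\|\Lambda g\|^2=\langle h,\Lambda^+g^+\rangle-\frac12\|h\|^2$, and $\tau h-e=p-z^+$. By (8),
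$$Q^+-Q\ge\tfrac12\|h\|^2-\frac{\langle h,e\rangle}\tau=\frac{\|p-z^+\|^2-\|e\|^2}{2\tau^2}\ge\frac{3\|e\|^2}{2\tau^2}. \tag{13}$$
Thus $Q\ge0$, which is the first inequality in (12).

Let $d=\|u-x^*\|$. Monotonicity gives $\langle g,u-z\rangle\le\langle g,u-x^*\rangle\le d\|g\|$. This proves the second inequality and shows that $Q\le d^2/2$ throughout. By (13), $\|e\|\le\tau d$. Finally, since $\langle g^+,z^+-x^*\rangle\ge0$,
$$\|z^+-x^*\|\le\|z^++\lambda g^+-x^*\|=\|w+e-x^*\|\le2\tau d+(1-\tau)\|z-x^*\|.$$
The third inequality follows by induction. □

**Lemma 11.** *Suppose that Assumptions 5 and 7 hold and that Procedure B starts with $L_0\le\ell\le\bar L$. For every $\Lambda_*>0$, it reaches $\Lambda\ge\Lambda_*$ within*
$$C_0\Big(1+V+\sqrt{\bar L\Lambda_*}+\sqrt{\bar LK}\,\Lambda_*\Big)$$
*evaluations. Here $C_0\ge1$ is an absolute constant, and $V\le\log_2(\bar L/L_0)$ is the number of interruptions.*

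*Proof.* A test can fail only if $\ell<L$. Hence $\ell\le\bar L$ throughout, and the bound on $V$ holds.

Consider the calls made while $\Lambda<\Lambda_*$. Say that a call is *long* if $\lambda>1/(4\ell)$. A long call has $\lambda\le\Lambda<\Lambda_*$. By Lemma 9, a rejected call is long and has $\lambda K>2^{-15}$. Consequently, every call has $\lambda\ge1/(8\bar L)$, and every finite value of $\bar\lambda$ satisfies
$$\bar\lambda K>2^{-16},\qquad\bar\lambda<\Lambda_*. \tag{14}$$
We count four kinds of calls by Lemma 9.

(a) An interrupted call costs at most $2+572\sqrt{\ell\Lambda_*}$, and $\ell$ doubles each time. The total is at most $2V+C\sqrt{\bar L\Lambda_*}$.

(b) The values of $\lambda$ in successive rejected calls are less than $\Lambda_*$ and decrease at least by a factor of two. The total is at most $C\sqrt{\bar L\Lambda_*}$.

(c) Consider the accepted calls with $\lambda=\max\{\Lambda,1/(4\ell)\}$. The one with $\Lambda=0$ costs $2$. Each of the others has $\Lambda\ge1/(8\bar L)$, costs at most $C\sqrt{\bar L\Lambda}$, and at least doubles $\Lambda$. The total is at most $2+C\sqrt{\bar L\Lambda_*}$.

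(d) The remaining accepted calls have $\lambda=\bar\lambda$. By (14), each costs at most $C\sqrt{\bar L\lambda}\le2^8C\sqrt{\bar LK}\,\lambda$, and their values of $\lambda$ add up to at most $2\Lambda_*$.

Every call uses at least one evaluation, so only finitely many calls are made. Adding the four totals proves the lemma. □

We can now prove the main result.

**Theorem 12.** *Suppose that Assumptions 5 and 6 hold and that Algorithm 1 does not stop at an exact solution.*

*(i) The sequences $\{x_k\}$ and $\{z_k\}$ converge to the same solution of (1), and $\|x_k-x^*\|$ is nonincreasing for every $x^*\in X^*$.*

*(ii) If Assumption 7 also holds, then for every $k$ with $N=2^k\ge3C_0(1+\log_2(\bar L/L_0))$,*
$$\|F(z_k)\|\le18C_0^2\Big(\frac{\bar L}{N^2}+\frac{\sqrt{\bar LK}}N\Big)\operatorname{dist}(x_k,X^*). \tag{15}$$
*In particular, a point with $\|F(z_k)\|\le\varepsilon$ is found within*
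$$C\Big(1+\log_2\frac{\bar L}{L_0}+\sqrt{\frac{\bar LR}\varepsilon}+\frac{\sqrt{\bar LK}\,R}\varepsilon\Big) \tag{16}$$
*evaluations of $F$.*

*Proof.* (i) The argument follows [1, 2], with uniform continuity in place of Lipschitz continuity. By (4) and (12), inequality (2) applies to both projections. Thus, for $x^*\in X^*$,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\|u_k-x_k\|^2-\|x_{k+1}-u_k\|^2.$$
Hence $\{x_k\}$ is bounded, $u_k-x_k\to0$ and $x_{k+1}-x_k\to0$. Since $F$ is uniformly continuous on bounded sets, $F_k-F_{k-1}\to0$.

Suppose that $\|F_k\|\ge\varepsilon_0>0$ for all $k$. By (3),
$$\varepsilon_0\le\|d_k\|\le\|F_k\|+\varepsilon_0^{-2}\|F_k\|\,\|F_k-F_{k-1}\|\,\|d_{k-1}\|.$$
The coefficient of $\|d_{k-1}\|$ tends to zero, so $\{d_k\}$ is bounded. Let $M\ge1$ bound $\|F\|$ on a ball containing all trial points of Step 2. Whenever Step 2 finds $\alpha_k$, condition (4) gives
$$\|u_k-x_k\|\ge\sigma\alpha_k^2\|d_k\|^2/M.$$
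Therefore, for all large $k$, there is a trial value $\alpha_k'$ violating (4), with $\alpha'_k\to0$. It is $\alpha_k/\rho$ if Step 2 succeeds, and $s\rho^k$ otherwise. Then
$$\varepsilon_0^2\le-\langle F_k,d_k\rangle<\langle F(x_k+\alpha_k'd_k)-F_k,d_k\rangle+\sigma\alpha_k'\|d_k\|^2\to0,$$
which is a contradiction.

Thus $\{x_k\}$ has a cluster point $\hat x\in X^*$. Since $\|x_k-\hat x\|$ is nonincreasing, $x_k\to\hat x$. By (12), $\|z_k-\hat x\|\le2\|u_k-\hat x\|\to0$.

(ii) Take
$$\Lambda_*=\min\Big\{\frac{N^2}{9C_0^2\bar L},\ \frac N{3C_0\sqrt{\bar LK}}\Big\},$$
omitting the second entry if $K=0$. The bound of Lemma 11 is then at most $N$, so Step 3 ends with $\Lambda\ge\Lambda_*$. By (12) and (2),
$$\|F(z_k)\|\le2\operatorname{dist}(u_k,X^*)/\Lambda_*\le2\operatorname{dist}(x_k,X^*)/\Lambda_*.$$
This proves (15). Since $\operatorname{dist}(x_k,X^*)\le R$, Remark 4 gives (16). □

Any nonzero difference quotient of $F$ provides a guess $L_0\le L$, and then $\bar L=2L$. Under an error bound, restarting Procedure B gives a linear rate.

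**Corollary 13.** *Let Assumptions 5–7 hold, and suppose that $\|F(x)\|\ge\nu\operatorname{dist}(x,X^*)$ for all $x$, where $0<\nu\le L$. Run Procedure B from $(x_0,L_0)$. Whenever an accepted point satisfies $\|F(z)\|\le\|F(u)\|/2$, restart it from $u=z$ with the current $\ell$. Then a residual at most $\varepsilon<\|F(x_0)\|$ is reached within*
$$C\Big(\sqrt{\frac{\bar L}\nu}+\frac{\sqrt{\bar LK}}\nu\Big)\Big\lceil\log_2\frac{\|F(x_0)\|}\varepsilon\Big\rceil+C\log_2\frac{\bar L}{L_0}$$
*evaluations. The value of $\nu$ need not be known.*

*Proof.* By (12), $\|F(z)\|\le2\|F(u)\|/(\nu\Lambda)$. Each run therefore ends by the time $\Lambda\ge4/\nu$. Apply Lemma 11 to each run, noting that all runs together have at most $\log_2(\bar L/L_0)$ interruptions. □

## 4. Lower Complexity Bounds

We now consider arbitrary deterministic methods that learn about $F$ only through its values. They may know $L$, $K$, $R$ and $\nu$. A final output is counted as an evaluation point.

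**Theorem 14.** *Let $L,R>0$, $0\le K\le L$, $N\ge1$ and $n\ge2N+1$. For every deterministic method, there is a monotone, $L$-Lipschitz affine map $F$ on $\mathbb R^n$ with $\|F'-F'^T\|\le2K$ and $\operatorname{dist}(x_0,X^*)=R$ such that the first $N$ evaluation points $y_1,\dots,y_N$ satisfy*
$$\min_i\|F(y_i)\|\ge\frac R{100}\Big(\frac L{N^2}+\frac{\sqrt{LK}}N\Big). \tag{17}$$
*If $0<\nu\le L/64$, then $F$ can instead be chosen $\nu$-strongly monotone, with*
$$\min_i\|F(y_i)\|\ge\nu R\exp\Big(-\frac{44N}{\sqrt{L/\nu}+\sqrt{LK}/\nu}\Big). \tag{18}$$

*Proof.* We use the adaptive rotation argument of Nemirovski [17] and a geometrically decaying solution as in [18]. The new ingredient is the operator $T$ below. By translation, assume that $x_0=0$.

*The operator.* Fix $t\in(0,1/2]$, and put
$$q=1-t,\qquad\alpha=L/8,\qquad\omega=\sqrt{K/L},\qquad\beta=1-\omega,\qquad\kappa=\alpha\omega^2=K/8.$$
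Let $e_1,e_2,\dots$ be the standard basis of the space of square-summable real sequences, and let $E$ be the left shift. Define
$$T=\alpha(2I-E-E^T)-\kappa(I-E)(I-\beta E)^{-1},$$
omitting the second term if $K=0$. This is a Toeplitz operator with symbol
$$\psi(z)=\alpha(2-z-z^{-1})-\kappa\frac{1-z}{1-\beta z}.$$
On $|z|=1$ we have $2-z-z^{-1}=|1-z|^2$. If $K>0$, we also have $|1-\beta z|\ge\omega$, and therefore
$$\operatorname{Re}\frac{1-z}{1-\beta z}=\frac{(1+\beta)|1-z|^2}{2|1-\beta z|^2}\le\frac{|1-z|^2}{\omega^2},\qquad\Big|\frac{1-z}{1-\beta z}\Big|\le2.$$
Thus $\operatorname{Re}\psi\ge0$, $|\operatorname{Im}\psi|\le2\kappa$ and $|\psi|\le4\alpha+2\kappa$. By Parseval's identity, $T$ is monotone, $\|T-T^T\|\le4\kappa\le2K$ and $\|T\|\le4\alpha+2\kappa$. Moreover, $Te_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}$.

Set
$$\xi=R\sqrt{1-q^2}\,(1,q,q^2,\dots),\qquad\mu=-\psi(q)=\frac{\alpha t^2}q+\frac{\kappa t}{1-\beta q}.$$
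Then $\|\xi\|=R$, $E\xi=q\xi$ and $E^T\xi=(\xi-\xi_1e_1)/q$. Hence $(T+\mu I)\xi$ is a multiple of $e_1$. Since $\mu\le\alpha/2+\kappa$, we have $\|T+\mu I\|\le L$. Since $1-\beta q\le\omega+t$,
$$\mu\ge\alpha t\,\frac{t^2+t\omega+\omega^2}{t+\omega}\ge\frac34\alpha t(t+\omega)=\frac3{32}\big(Lt^2+\sqrt{LK}\,t\big). \tag{19}$$

*Reduction to finite dimension.* Identify $\operatorname{span}\{e_1,\dots,e_N,\xi\}$ with $\mathbb R^{N+1}$ through an orthonormal basis beginning with $e_1,\dots,e_N$. Let $M$ be the compression of $T+\mu I$ to this space. It is $\mu$-strongly monotone and satisfies $\|M\|\le L$ and $\|M-M^T\|\le2K$. Also $M\xi\in\operatorname{span}\{e_1\}$, and $Me_j\in\operatorname{span}\{e_1,\dots,e_{j+1}\}$ for $j<N$.

For an $n\times(N+1)$ matrix $U$ with orthonormal columns, put
$$F(y)=UM(U^Ty-\xi)+\mu(I-UU^T)y.$$
This map is $\mu$-strongly monotone and $L$-Lipschitz, satisfies $\|F'-F'^T\|\le2K$, and has the unique zero $U\xi$.

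*Choice of $U$.* After the method has selected $y_i$, choose column $i$ orthogonal to $y_1,\dots,y_i$ and to the earlier columns. Choose column $N+1$ orthogonal to all the $y_i$ and to the earlier columns. This is possible because $n\ge2N+1$.

Then $U^Ty_i\in\operatorname{span}\{e_1,\dots,e_{i-1}\}$, and $F(y_i)$ depends only on the first $i$ columns. The answers given to the method are therefore consistent with the final $F$. For $i\le N$,
$$\|F(y_i)\|\ge\mu\|y_i-U\xi\|\ge\mu\|U^Ty_i-\xi\|\ge\mu Rq^{N-1}. \tag{20}$$

For (17), take $t=1/(2N)$. Then $q^{N-1}\ge1/2$, and (19) and (20) give the claim.

For (18), take $t=\min\{4\sqrt{\nu/L},\,11\nu/\sqrt{LK}\}\le1/2$, omitting the second entry if $K=0$. Then $\mu\ge\nu$ by (19). Since $q\ge e^{-2t}$ and $1/t\ge(\sqrt{L/\nu}+\sqrt{LK}/\nu)/22$, the claim follows from (20). □

By Proposition 2(i), these maps satisfy Assumption 7. For $L_0\le L$, the dimension-free bound (16) is therefore optimal up to a constant factor and the additive term $1+\log_2(2L/L_0)$. Corollary 13 is optimal in the same sense when $\nu\le L/64$ and $\varepsilon\le\nu^2R/L$, because then $\ln(\|F(x_0)\|/\varepsilon)\le\ln(LR/\varepsilon)\le2\ln(\nu R/\varepsilon)$.

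## 5. Application to Convection–Diffusion Equations

Consider the equation $-\Delta u+v\cdot\nabla u+\phi(u)=f$ on $(0,1)^d$ with zero boundary values. Here $v\in\mathbb R^d$ is constant, and $\phi$ is nondecreasing and $L_\phi$-Lipschitz. Central differences on a uniform grid of width $h\le1/2$ give
$$F(x)=Ax+Sx+\phi(x)-b. \tag{21}$$
In this system $A$ is the discrete negative Laplacian, $S$ is skew-symmetric, and $\phi$ acts componentwise.

**Proposition 15.** *The map (21) is $8d$-strongly monotone and satisfies Assumption 7 with*
$$L=4d/h^2+\|v\|_1/h+L_\phi,\qquad K=2\|v\|^2.$$

*Proof.* The eigenvalues of $A$ lie between $4d\sin^2(\pi h/2)/h^2\ge8d$ and $4d/h^2$, and $\|S\|\le\|v\|_1/h$. This gives the first two constants.

Let $\delta_jx$ be the vector of difference quotients over the grid edges in direction $j$, with zero boundary values. Then $\langle Ax,x\rangle=\sum_j\|\delta_jx\|^2$. Each central difference is the mean of two adjacent quotients, so
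$$\|Sx\|\le\sum_j|v_j|\,\|\delta_jx\|\le\|v\|\langle Ax,x\rangle^{1/2}.$$
The map $x\mapsto\phi(x)-b$ is the gradient of a convex function. Proposition 2(ii) with $M=A+S$ completes the proof. □

Thus $K$ is independent of the mesh. For fixed $d$, $v$, $\phi$ and $L_0$, Corollary 13 halves the residual with $O(h^{-1})$ evaluations. Bounds that use only the Lipschitz and strong monotonicity constants give $O(h^{-2})$. The method achieves this without access to $A$, $S$ or $\phi$ separately.

## 6. Conclusions

We have added an accelerated search to the spectral PRP projection method of Guo and Wan. The new method converges for every solvable, continuous, monotone equation. For Lipschitz continuous maps, it adapts to the unknown asymmetry and needs $O(1+\sqrt{LR/\varepsilon}+\sqrt{LK}\,R/\varepsilon)$ evaluations, apart from the logarithmic cost of estimating $L$ from below. No deterministic method has a better order in high dimension.

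The numerical constants were chosen to keep the proofs short, and no computational experiments are reported. Practical tuning and lower bounds for randomized methods are left for future work.

## References

[1] J. Guo and Z. Wan, "A modified spectral PRP conjugate gradient projection method for solving large-scale monotone equations and its application in compressed sensing," *Mathematical Problems in Engineering*, Article ID 5261830, 2019.

[2] M. V. Solodov and B. F. Svaiter, "A globally convergent inexact Newton method for systems of monotone equations," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 355–369, 1998.

[3] K. Hamiss, M. Alshahrani, and M. N. Syed, "Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity," arXiv:2605.15570, 2026.

[4] M. Kimiaei, S. Shabani, and M. Breuß, "Subspace methods for min-max problems," arXiv:2609.17375, 2026.

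[5] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," *COLT*, 2020.

[6] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," *ICML*, 2021.

[7] S. Lee and D. Kim, "Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems," *NeurIPS*, 2021.

[8] D. Sun, L. Zhang, and W. Zhao, "Convergence analysis of the restarted moving-anchored extra-gradient method in the absence of local Lipschitz continuity," arXiv:2607.07585, 2026.

[9] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[10] Y. Chen, G. Lan, and Y. Ouyang, "Accelerated schemes for a class of variational inequalities," *Mathematical Programming*, vol. 165, pp. 113–149, 2017.

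[11] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," *AISTATS*, 2020.

[12] Y. Wang and J. Li, "Improved algorithms for convex-concave minimax optimization," *NeurIPS*, 2020.

[13] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Mathematics Doklady*, vol. 27, pp. 372–376, 1983.

[14] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[15] Z. Allen-Zhu, "How to make the gradients small stochastically: even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[16] R. Jiang and T. Yoon, "Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems," arXiv:2609.30212, 2026.

[17] A. S. Nemirovski, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

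[18] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
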